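\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,float,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\MA}{\mathcal{A}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\MB}{\mathcal{B}}

\begin{document}

\title{\bf Generalized binary utility functions for goods:\\
the approval patterns that guarantee maximin shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under generalized binary utilities, also called cost utilities or restricted
additive valuations, every good has a price and every agent values it either
at that price or at zero. These utilities always admit an allocation that is
Pareto optimal (PO) and envy-free up to any positively valued good (EFX).
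Maximin share (MMS) allocations were known to exist in special cases, such as
three agents or laminar approval sets. We show that they do not exist in
general: for every $n\geq 13$ there is a counterexample with $n$ agents of
three types. We also determine exactly which approval patterns guarantee an
MMS allocation for all prices and all numbers of agents and goods of each type.
They are the patterns with no induced \emph{domino}, a bipartite graph on six
vertices. Without a domino, and for any number of agents, there is an
allocation that is simultaneously MMS, EFX and PO and maximizes the
utilitarian social welfare. In that case, for each fixed $\delta>0$, it can be
computed in polynomial time if the shares are multiplied by $1-\delta$.
\end{abstract}

\section{Introduction}

There are two main ways of judging whether indivisible goods have been divided
fairly. The first compares the bundle of an agent with the bundles of the
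others, and leads to envy-freeness and its relaxations, such as EFX
\cite{CKMPSW}. The second compares it with what the agent could secure by
dividing the goods herself and choosing last. This amount is her maximin share
\cite{Budish}. With additive utilities, it may be impossible to give every
agent her maximin share, even when there are only three agents
\cite{KPW,FST}. One therefore looks for natural classes of utilities in which
both kinds of fairness can be obtained together with efficiency.

Camacho, Fonseca-Delgado, Pino P\'erez and Tapia \cite{CFPT} studied a
promising class, the generalized binary (g-binary) utilities. Each good has a
price, and an agent only declares which goods she wants. They proved that a
greedy algorithm finds an allocation that is EFX, with respect to positively
valued goods, and maximizes the utilitarian social welfare. The class contains
the binary utilities and the identical utilities, and in both of these MMS
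allocations exist. Botan, Ritossa, Suzuki and Walsh \cite{BRSW} then proved
that MMS allocations exist for three g-binary agents, and for any number of
them if every two approval sets are nested or disjoint. To our knowledge, the
general case has remained open.

We answer this question in the negative, and we show that a single
configuration is responsible. A \emph{domino} consists of three agents and
three goods. All three agents want the first good. One of them also wants both
of the other goods, and each of the other two agents wants only one of these,
not the same one. Our results, all for goods under g-binary utilities, are the
following.

\begin{enumerate}
\item For every $n\geq 13$ there is a scenario with $n$ agents and no MMS
allocation. It is obtained by replicating the agents and the goods of one
domino and choosing suitable prices (Theorem~\ref{thm:counter}).

\item Every scenario without a domino has an allocation that is MMS, EFX and
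PO and maximizes the utilitarian social welfare. Each agent may even compute
her share counting only herself and the agents who compete with her for some
good. For fixed $\delta>0$, a polynomial-time algorithm gives a fraction
$1-\delta$ of these shares and keeps the other properties exact
(Theorem~\ref{thm:positive}).

\item Consequently, an approval pattern guarantees MMS allocations for all
prices and multiplicities if, and only if, it has no domino
(Theorem~\ref{thm:char}). A pattern that guarantees MMS thus guarantees MMS,
EFX and PO together.
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:char} states
the characterization. Section~\ref{sec:algo} presents the algorithm, and
Section~\ref{sec:limits} the counterexample. Section~\ref{sec:related}
discusses earlier work and Section~\ref{sec:concl} lists some open questions.
The proofs and a worked example are in Appendix~\ref{app}.

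\section{Preliminaries}\label{sec:prelim}

Let $\MA=\{1,\dots,n\}$ be the set of agents and $\MR$ a set of $m$
indivisible goods. A \emph{partial allocation} is a family
$X=(X_1,\dots,X_n)$ of pairwise disjoint subsets of $\MR$. It is an
\emph{allocation} if its union is $\MR$. The parts of a partition may be
empty. For a real function $f$ on goods we write $f(Z)=\sum_{r\in Z}f(r)$.

\begin{definition}
A \emph{g-binary scenario} is given by a price $p(r)>0$ for each good $r$ and
an \emph{approval set} $D_i\subseteq\MR$ for each agent $i$. The utility of
$i$ for $Z\subseteq \MR$ is $u_i(Z)=p(Z\cap D_i)$.
\end{definition}

We say that $i$ \emph{wants} the goods of $D_i$. As in \cite{CFPT}, every good
is assumed to be wanted by some agent. We put
\[
N_i=\{i\}\cup\{j\in\MA: D_i\cap D_j\neq\emptyset\},\qquad n_i=|N_i|\leq n .
\]
In statements about running time the prices are rational numbers written in
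binary.

\subsection{Fairness, efficiency, and maximin shares}

\begin{definition}
A partial allocation $X$ is \emph{EFX} if
$u_i(X_i)\geq u_i(X_j\setminus\{r\})$ for all $i,j\in\MA$ and all $r\in X_j$
with $u_i(r)>0$.
\end{definition}

This is the meaning of EFX throughout the paper, as in \cite{CKMPSW,CFPT}. The
stronger property in which $u_i(r)=0$ is also allowed is denoted by EFX$_0$.

\begin{definition}
For an integer $d\geq1$, let
\[
\mu_i^d=\max\Big\{\min_{1\leq s\leq d}p(Z_s):
(Z_1,\dots,Z_d)\text{ is a partition of }D_i\Big\}.
\]
The \emph{maximin share} of $i$ is $\mu_i^n$. An allocation $F$ is \emph{MMS}
if $u_i(F_i)\geq\mu_i^n$ for all $i\in\MA$.
\end{definition}

Merging two parts of a partition shows that $\mu_i^d\geq\mu_i^{d+1}$. In
particular, $\mu_i^{n_i}\geq\mu_i^n$.

The utilitarian social welfare of $F$ is $SW_u(F)=\sum_i u_i(F_i)$, and
$MSW_u$ is the set of allocations that maximize it. An allocation is
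\emph{PO} if no other allocation is at least as good for every agent and
better for one. A partial allocation $X$ is \emph{non-wasteful} if
$X_i\subseteq D_i$ for all $i$.

\begin{remark}\label{rem:eff}
Every allocation $F$ has $SW_u(F)\leq p(\MR)$, with equality exactly when $F$
is non-wasteful. Hence non-wasteful allocations belong to $MSW_u$ and are PO.
\end{remark}

The allocation $\Gamma^*$ of \cite{CFPT} treats the goods by non-increasing
price and gives each one to a currently poorest agent among those who want it.
It is EFX and non-wasteful, but need not be MMS.

\begin{example}
Two agents want five goods with prices $3,3,2,2,2$. Both maximin shares are
$6$, whereas $\Gamma^*$ gives the utilities $7$ and $5$.
\end{example}

\section{A characterization of the maximin share guarantee}\label{sec:char}

The \emph{approval graph} of a scenario is the bipartite graph that joins each
agent to the goods she wants.

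\begin{definition}
A \emph{domino} consists of three agents and three goods whose adjacencies are
exactly those of Table~\ref{tab:domino}. A scenario is \emph{domino-free} if
its approval graph contains no domino.
\end{definition}

\begin{table}[H]
\centering
\caption{The domino. An entry $1$ means that the agent wants the good.}
\label{tab:domino}
\begin{tabular}{cccc}
\hline
 & $r$ & $r'$ & $r''$\\ \hline
$j$ & 1 & 1 & 0\\
$i$ & 1 & 1 & 1\\
$k$ & 1 & 0 & 1\\ \hline
\end{tabular}
\end{table}

As a graph, the domino is an induced cycle of length six together with one
chord joining opposite vertices. By the table, a scenario is domino-free if,
and only if,
\begin{equation}\label{eq:free}
D_i\cap D_j\ \text{ and }\ D_i\cap D_k\ \text{ are disjoint or nested, for all }
i,j,k\in\MA .
\end{equation}

\begin{definition}
An \emph{approval pattern} is a bipartite graph $\Pi$ between a set of types
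of agents and a set of types of goods. A scenario \emph{follows} $\Pi$ if
types can be assigned to its agents and goods so that an agent wants a good
exactly when their types are adjacent. A type may be used any number of times,
including zero, and goods of the same type may have different prices.
\end{definition}

For instance, a pattern may record which categories of equipment are useful to
which professions, before the people and the inventory are known. Dominoes in
a pattern are defined as in an approval graph. Our main result is the
following.

\begin{theorem}\label{thm:char}
For an approval pattern $\Pi$, the following are equivalent.
\begin{enumerate}
\item $\Pi$ contains no domino.
\item Every g-binary scenario that follows $\Pi$ has an allocation which is
MMS, EFX and PO and belongs to $MSW_u$.
\item Every g-binary scenario that follows $\Pi$ has an MMS allocation.
\item Every g-binary scenario with $13$ agents that follows $\Pi$ has an MMS
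allocation.
\end{enumerate}
\end{theorem}

The theorem concerns patterns. A particular scenario may contain a domino and
still have an MMS allocation, as happens whenever $n=3$ \cite{BRSW}.

A family of sets is \emph{laminar} if any two of its members are disjoint or
nested.

\begin{corollary}\label{cor:classes}
A g-binary scenario, with any number of agents, has an allocation that is MMS,
EFX and PO in each of the following cases:
\begin{enumerate}
\item the approval sets form a laminar family;
\item the sets $\{i: r\in D_i\}$, for $r\in\MR$, form a laminar family;
\item for each good, the agents who want it have at most two different
approval sets.
\end{enumerate}
\end{corollary}

\section{An algorithm and its behavior in domino-free scenarios}\label{sec:algo}

We proceed in two stages. The first builds a partial allocation that is EFX
and already gives every agent her share. The second distributes the remaining
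goods.

A \emph{block} is a nonempty intersection of one or more approval sets. Let
$\MB_i$ be the set of blocks contained in $D_i$, and for a block $B$ let
$S(B)=\{i: B\subseteq D_i\}$. The least block containing a good $r$ is
$B(r)=\bigcap\{D_i: r\in D_i\}$. The \emph{children} of $B$ are the maximal
blocks strictly contained in $B$, and $B^\circ$ is the set of goods of $B$
that lie in no child. Thus $r\in B^\circ$ if, and only if, $B(r)=B$.

\begin{lemma}\label{lem:blocks}
In a domino-free scenario the following hold.
\begin{enumerate}
\item $\MB_i$ consists of the nonempty sets $D_i\cap D_j$ with $j\in\MA$, and
it is laminar. In particular, there are at most $n^2$ blocks.
\item If $B\in\MB_i$ and $B\neq D_i$, there is a least member of $\MB_i$ that
strictly contains $B$. We denote it by $B^i$. For every $j\in S(B^i)$ we have
$B^j=B^i$.
\item The children of a block $B$ are pairwise disjoint. If $C$ is a child of
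$B$ and $j\in S(B)$, then $C^j=B$.
\end{enumerate}
\end{lemma}

In the first stage every agent divides her approval set and lets her
competitors choose before her. This produces one proposal per agent, and the
proposals conflict. We reconcile them by appointing for each block $B$ a
\emph{leader} $\ell(B)$, whose proposal is followed on $B^\circ$. Each agent
$j\in S(B)$ has a \emph{claim} $c_j^B:B\to\mathbb{R}_{\geq0}$, which records
how much value she counts on obtaining from each good of $B$. The leader is
determined by the agent with the largest claim, and the size of that claim is
the \emph{level} $\lambda(B)$. We will see that the proposal of this leader
can compensate every agent who has to abandon another proposal.

\begin{algo}[Reconciling the proposals]\label{alg:one}
The input is a domino-free scenario and, for each agent $k$, a partition of
$D_k$ into $n_k$ parts, each of price at least $\tau_k$. Agents who want
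nothing receive the empty set and are ignored.
\begin{enumerate}
\item \emph{Proposals.} For each agent $k$, order the agents
$j\in N_k\setminus\{k\}$ by non-decreasing $|D_k\cap D_j|$ and put $k$ last.
In this order, each $j\in N_k$ chooses a remaining part of the partition of
$D_k$ that maximizes $u_j$. Call this part $Q_j^k$.

\item \emph{Claims.} For each block $B$, by non-increasing cardinality:
\begin{enumerate}
\item Define the \emph{inherited claim} $e_j^B$ of each $j\in S(B)$. If
$D_j=B$, it equals $p$ on $Q_j^j$ and $0$ on the rest of $B$. Otherwise it is
the restriction of $c_j^{B^j}$ to $B$.
\item Choose $h\in S(B)$ with $e_h^B(B)$ maximum and put
$\lambda(B)=e_h^B(B)$. Put
\[
\big(\ell(B),T(B)\big)=
\begin{cases}
\big(h,\{h\}\big) & \text{if } D_h=B,\\
\big(\ell(B^h),S(B^h)\big) & \text{otherwise.}
\end{cases}
\]
\item For $j\in T(B)$, put $c_j^B=e_j^B$.
\item For $j\in S(B)\setminus T(B)$, let $c_j^B$ equal $\theta p$ on
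$Q_j^{\ell(B)}\cap B$ and $0$ on the rest of $B$, where $\theta\in[0,1]$ is
chosen so that $c_j^B(B)=\lambda(B)$.
\end{enumerate}

\item \emph{Bundles.} For each agent $j$ and each $B\in\MB_j$, by
non-decreasing cardinality, start from the set
\begin{equation}\label{eq:U}
U_j^B=\big(Q_j^{\ell(B)}\cap B^\circ\big)\ \cup
\bigcup_{C\text{ child of }B}Z_j^C .
\end{equation}
While some good can be deleted leaving a price of at least $c_j^B(B)$, delete
one. Call the result $Z_j^B$.

\item \emph{Output.} For each agent $j$, choose $B_j\in\MB_j$ with
$c_j^{B_j}(B_j)$ maximum and put $X_j=Z_j^{B_j}$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:partial}
In a domino-free g-binary scenario, Algorithm~\ref{alg:one} is well defined
and runs in polynomial time. Its output is a non-wasteful EFX partial
allocation with $u_i(X_i)\geq\tau_i$ for all $i$.
\end{theorem}

The second stage does not need the absence of dominoes. It adapts the greedy
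rule of \cite{CFPT} to bundles that are not initially empty, by allowing the
receiver of a good to give back goods that come later in the order. Started
from empty bundles, it produces $\Gamma^*$.

\begin{algo}[Completion]\label{alg:two}
The input is a non-wasteful EFX partial allocation $X$. Number the goods so
that $p(r_1)\geq\dots\geq p(r_m)$. For $t=1,\dots,m$, if $r_t$ is currently
unallocated, do the following.
\begin{enumerate}
\item Among the agents who want $r_t$, let $k$ be the first with $u_k(X_k)$
minimum. Put $b=u_k(X_k)$, and then add $r_t$ to $X_k$.
\item While the good $r_s$ of largest index in $X_k$ satisfies $s>t$ and
$p(X_k\setminus\{r_s\})\geq b$, remove it from $X_k$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:complete}
In any g-binary scenario, Algorithm~\ref{alg:two} turns a non-wasteful EFX
partial allocation into a non-wasteful EFX allocation, in polynomial time and
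without decreasing the utility of any agent.
\end{theorem}

Together, the two stages give the positive half of Theorem~\ref{thm:char} in a
stronger form.

\begin{theorem}\label{thm:positive}
Every domino-free g-binary scenario has an allocation $F\in MSW_u$ that is EFX
and PO and satisfies
\[
u_i(F_i)\geq\mu_i^{n_i}\geq\mu_i^n\qquad\text{for all } i\in\MA .
\]
For each fixed $\delta>0$, an allocation $F\in MSW_u$ that is EFX and PO and
satisfies $u_i(F_i)\geq(1-\delta)\mu_i^{n_i}$ for all $i$ can be computed in
polynomial time in these scenarios.
\end{theorem}

\section{The limits of the maximin share guarantee}\label{sec:limits}

\begin{theorem}\label{thm:counter}
For every $n\geq13$ there is a g-binary scenario with $n$ agents, $n^3+3n+3$
goods and integer prices that follows the domino pattern and has no MMS
allocation.
\end{theorem}

Most of the goods in this scenario are wanted by everybody. They are the cells
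of a cube $\Omega=\{1,\dots,n\}^3$. For $a\in\{1,2,3\}$ and $1\leq s\leq n$,
the set $P^a_s=\{z\in\Omega: z_a=s\}$ is called a \emph{plane of direction
$a$}. The next lemma prices the cells so that there are only three nearly
equal divisions of the cube, and it lets us prescribe their imbalances.

\begin{lemma}\label{lem:cube}
Let $n\geq2$ and $K>0$, and let $x^1,x^2,x^3\in\mathbb{Z}^n$ have the same sum
of coordinates. There are an integer $W$ and positive integer prices on
$\Omega$ such that:
\begin{enumerate}
\item $p(P_s^a)=W+x_s^a$ for all $a$ and $s$;
\item every partition of $\Omega$ into $n$ parts, each of price at least
$W-K$, consists of the $n$ planes of one direction.
\end{enumerate}
\end{lemma}

We apply the lemma with $K=33n$ and the vectors of Table~\ref{tab:x}. Then we
add three \emph{large} goods of price $9n$ and $3n$ \emph{small} goods of
price $2$. The agents are described in Table~\ref{tab:agents}.

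\begin{table}[H]
\centering
\caption{Prices of the planes, relative to $W$.}\label{tab:x}
\begin{tabular}{ccccc}
\hline
 & $s=1,2,3$ & $4\leq s\leq n-1$ & $s=n$ & sum\\ \hline
$x^1_s$ & $-9n$ & $0$ & $26n$ & $-n$\\
$x^2_s$ & $-9n-1$ & $25$ & $n+103$ & $-n$\\
$x^3_s$ & $-1$ & $-1$ & $-1$ & $-n$\\ \hline
\end{tabular}
\end{table}

\begin{table}[H]
\centering
\caption{The agents, the goods they want, and their targets.}
\label{tab:agents}
\begin{tabular}{cccccc}
\hline
type & number of agents & cube & large & small & target\\ \hline
1 & $2$   & 1 & 1 & 0 & $W$\\
2 & $2$   & 1 & 1 & 1 & $W+25$\\
3 & $n-4$ & 1 & 0 & 1 & $W+5$\\ \hline
\end{tabular}
\end{table}

An agent of type $a$ can secure her target by starting from the planes of
direction $a$. However, no direction serves all the agents. Direction $2$
would require three agents of type $2$, while directions $1$ and $3$ would
each require $3n+1$ small goods. By Corollary~\ref{cor:classes}, no
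counterexample has fewer than three types of agents.

\begin{remark}
Theorem~\ref{thm:positive} has three further limits, which appear already in
the simplest domino-free scenarios.
\begin{enumerate}
\item The number $n_i$ cannot be replaced by $n_i-1$. Consider $n\geq2$ agents
who all want the same $n-1$ goods.
\item EFX cannot be replaced by EFX$_0$, by an example from \cite{PR}. Two
agents want a good of price $2$, and each also wants a private good of price
$1$. In a PO allocation one agent has utility $1$, and she still envies the
other after the private good of the latter is removed.
\item A polynomial-time algorithm with $\delta=0$ would solve
\textsc{Partition}, using two identical agents.
\end{enumerate}
\end{remark}

\section{Related work}\label{sec:related}

Allocations that are EFX and PO under g-binary utilities were obtained by
Camacho et al.\ \cite{CFPT}, and also by Akrami, Rezvan and Seddighin
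\cite{ARS} and by Livanos, Mehta and Murhekar \cite{LMM}. Our
Algorithm~\ref{alg:two} combines the rule of \cite{CFPT} with the familiar
device of shrinking a bundle to a minimal sufficient subset, used for example
in \cite{CKMS}. For chores with restricted additive costs, Lin, Wu and Zhou
\cite{LWZ} proved that an allocation that is both MMS and EFX always exists.
Theorem~\ref{thm:counter} shows that the corresponding statement for goods is
false.

The closest work is that of Botan et al.\ \cite{BRSW}. Their proof for three
agents starts from the maximin partition of a well-chosen agent and
compensates the others with goods that this agent does not want. Our leaders
play a similar role, block by block. Their theorem on laminar approval sets is
the MMS part of the first case of Corollary~\ref{cor:classes}.

Christodoulou and Mastrakoulis \cite{CM} proved that MMS allocations exist,
with further guarantees, for additive utilities when each good is valued by at
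most two agents. The third case of Corollary~\ref{cor:classes} requires
g-binary utilities but allows arbitrarily many copies of each agent, so
neither result contains the other. For general additive utilities, Akrami and
Rathi \cite{AR} obtained a partial allocation that is EFX and gives each agent
two thirds of her maximin share.

The first additive scenarios without MMS allocations are due to Kurokawa,
Procaccia and Wang \cite{KPW}, and sharper ones to Feige, Sapir and Tauber
\cite{FST}. From these works we take the idea behind Lemma~\ref{lem:cube}:
large values leave only a few crossing partitions available, and small
perturbations decide among them. In their examples, different agents give
different positive values to the same good. This is forbidden here, and it is
replaced by the competition of three types of agents for the large and the
small goods.

Domino-free bipartite graphs were studied by Amilhastre, Vilarem and Janssen
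\cite{AVJ} in connection with biclique covers. Our blocks correspond to the
maximal bicliques of the approval graph, and Lemma~\ref{lem:blocks} is an
elementary form of the lattice structure that they exploit.

\section{Concluding remarks}\label{sec:concl}

Binary utilities and identical utilities both guarantee maximin shares for
goods, but their common generalization does not. At the level of approval
patterns there are only two possibilities. If the pattern has no domino, then
MMS, EFX and maximum utilitarian welfare can always be achieved together. If
it has one, then MMS alone can fail.

We have not determined the least number of agents in a counterexample. By
\cite{BRSW} and Theorem~\ref{thm:counter}, it lies between $4$ and $13$. Also,
our proof gives only a very small relative loss in the shares. It would be
interesting to find the largest fraction of the maximin share that is
compatible with EFX and PO in all g-binary scenarios.

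\appendix
\section{Algorithm, proofs and examples}\label{app}

\subsection{Domino-free scenarios}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
1. Let $B=\bigcap_{j\in J}D_j$ be a block contained in $D_i$. Then
$B=\bigcap_{j\in J}(D_i\cap D_j)$. The sets $D_i\cap D_j$, $j\in J$, all
contain $B\neq\emptyset$, so by \eqref{eq:free} they form a chain, and $B$ is
the least of them. Conversely, every nonempty $D_i\cap D_j$ belongs to
$\MB_i$. Laminarity is now \eqref{eq:free}.

2. The members of $\MB_i$ that strictly contain $B$ include $D_i$ and form a
chain, so $B^i$ exists. Let $j\in S(B^i)$. Then $B^i\in\MB_j$ strictly
contains $B$, so $B^j$ is defined and $B^j\subseteq B^i\subseteq D_i$. Hence
$B^j\in\MB_i$, which gives $B^i\subseteq B^j$.

3. Let $j\in S(B)$. The children of $B$ are pairwise incomparable members of
the laminar family $\MB_j$, so they are disjoint. For a child $C$ we have
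$C\subsetneq C^j\subseteq B$, and the maximality of $C$ gives $C^j=B$.
\end{proof}

The next lemma justifies Step 2 of Algorithm~\ref{alg:one}. It is where the
order of choice in the proposals is used.

\begin{lemma}\label{lem:claims}
In a domino-free scenario, Step 2 is well defined. For every block $B$ we have
$\ell(B)\in T(B)\subseteq S(B)$, and for every $j\in S(B)$:
\begin{enumerate}
\item $0\leq c_j^B(r)\leq p(r)$ for all $r\in B$, and $c_j^B(r)=0$ if
$r\notin Q_j^{\ell(B)}$;
\item $e_j^B(B)\leq c_j^B(B)\leq\lambda(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction along the order in which the blocks are treated. Each block
$B^j$ is larger than $B$, so Steps 2(a) and 2(b) only use data that are
already defined. Let $h$ be the agent chosen in Step 2(b), and let
$k=\ell(B)$. Both $h$ and $k$ belong to $T(B)\subseteq S(B)$. This is clear if
$D_h=B$, and otherwise it follows from $\ell(B^h)\in S(B^h)$. Every
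$j\in S(B)$ has $B\subseteq D_k\cap D_j$, so $Q_j^k$ is defined.

Let $j\in T(B)$. Part 2 holds because $c_j^B=e_j^B$ and by the choice of $h$.
If $D_h=B$, then $j=h=k$ and part 1 follows from Step 2(a). Otherwise
$B^j=B^h$ by Lemma~\ref{lem:blocks}(2). Then $c_j^B$ is a restriction of
$c_j^{B^h}$ and $k=\ell(B^h)$, so part 1 holds by induction. Taking $j=h$ in
part 1, we obtain
\begin{equation}\label{eq:level}
\lambda(B)=c_h^B(B)\leq p(Q_h^k\cap B).
\end{equation}

Now let $j\in S(B)\setminus T(B)$, so that $j\notin\{h,k\}$. We show that
\begin{equation}\label{eq:before}
D_k\cap D_j=B,\quad\text{and $j$ chooses before $h$ in the proposal of $k$.}
\end{equation}
If $D_h=B$, then $k=h$ and both assertions are immediate. Suppose that
$D_h\neq B$. Since $k\in S(B^h)$, we have $B^k=B^h$. The set $D_k\cap D_j$
belongs to $\MB_k$ and contains $B$. If the inclusion were strict, this set
would contain $B^k=B^h$, and $j$ would belong to $S(B^h)=T(B)$. So
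$D_k\cap D_j=B$. Moreover, either $h=k$, who chooses last, or
$|D_k\cap D_h|\geq|B^h|>|B|=|D_k\cap D_j|$. This proves \eqref{eq:before}.

Thus $Q_h^k$ was available when $j$ chose $Q_j^k$. Both sets are contained in
$D_k$, so \eqref{eq:before} and \eqref{eq:level} give
\[
p(Q_j^k\cap B)=u_j(Q_j^k)\geq u_j(Q_h^k)=p(Q_h^k\cap B)\geq\lambda(B).
\]
Hence the number $\theta\in[0,1]$ of Step 2(d) exists, and part 1 holds for
$j$. Part 2 holds because $e_j^B(B)\leq\lambda(B)=c_j^B(B)$.
\end{proof}

For an agent $j$ with $D_j\neq\emptyset$, put
$t_j=\max\{c_j^B(B):B\in\MB_j\}$.

\begin{lemma}\label{lem:levels}
We have $t_j\geq\tau_j$, and $t_j\geq\lambda(B)$ for every $B\in\MB_j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:claims}(2) for the block $D_j$,
\[
t_j\geq c_j^{D_j}(D_j)\geq e_j^{D_j}(D_j)=p(Q_j^j)\geq\tau_j .
\]
We prove the second assertion by downward induction on $|B|$. Let $h$ be the
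agent chosen for $B$ in Step 2(b). If $j\notin T(B)$ or $j=h$, then
$\lambda(B)=c_j^B(B)\leq t_j$. Otherwise $j\in T(B)=S(B^h)$, so $B^h$ is a
larger member of $\MB_j$. By Lemma~\ref{lem:claims} and the induction
hypothesis,
\[
\lambda(B)=c_h^{B^h}(B)\leq c_h^{B^h}(B^h)\leq\lambda(B^h)\leq t_j .
\qedhere
\]
\end{proof}

We now turn to Step 3. Define
\[
Y_j=\big\{r\in D_j:\ r\in Q_j^{\ell(B(r))}\big\}.
\]
The agent $\ell(B(r))$ depends only on $r$, and the parts of her proposal are
disjoint. Therefore the sets $Y_j$ are pairwise disjoint.

\begin{lemma}\label{lem:bundles}
For every agent $j$ and every $B\in\MB_j$:
\begin{enumerate}
\item $Z_j^B\subseteq Y_j\cap B$ and $p(Z_j^B)\geq c_j^B(B)$;
\item $p(Z_j^B\cap C)-p(r)<\lambda(C)$ for every block $C\subseteq B$ and
every $r\in Z_j^B\cap C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|B|$. Since $B(r)=B$ for $r\in B^\circ$, we have
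$Q_j^{\ell(B)}\cap B^\circ\subseteq Y_j$. With the induction hypothesis, this
gives $U_j^B\subseteq Y_j\cap B$. By Lemma~\ref{lem:claims}(1),
\[
p\big(Q_j^{\ell(B)}\cap B^\circ\big)\geq c_j^B(B^\circ).
\]
For a child $C$ of $B$ we have $C^j=B$. So, by the induction hypothesis and
Lemma~\ref{lem:claims}(2),
\[
p(Z_j^C)\geq c_j^C(C)\geq e_j^C(C)=c_j^B(C).
\]
The set $B^\circ$ and the children of $B$ form a partition of $B$. Adding
these inequalities, we get $p(U_j^B)\geq c_j^B(B)$ from \eqref{eq:U}. The
deletions preserve this inequality, which proves part 1.

When the deletions stop, every $r\in Z_j^B$ satisfies
$p(Z_j^B)-p(r)<c_j^B(B)\leq\lambda(B)$. This is part 2 for $C=B$. Any other
block $C\subseteq B$ lies in a child $C'$ of $B$. Then
$Z_j^B\cap C\subseteq Z_j^{C'}\cap C$, and part 2 follows from the induction
hypothesis for $C'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
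An agent who wants nothing has $\tau_i\leq0$ and envies nobody, so she can be
ignored. The algorithm is well defined by Lemmas~\ref{lem:claims}
and~\ref{lem:bundles}. Since $X_j\subseteq Y_j\subseteq D_j$, its output is a
non-wasteful partial allocation. By Lemmas~\ref{lem:bundles}(1)
and~\ref{lem:levels},
\[
u_j(X_j)=p(X_j)\geq t_j\geq\tau_j .
\]

To prove EFX, let $r\in X_j$ with $u_i(r)>0$. The set $C=B_j\cap D_i$ contains
$r$, so it is a block. It is contained in $B_j$ and belongs to $\MB_i$, and
$X_j\cap D_i=X_j\cap C$. By Lemmas~\ref{lem:bundles}(2) and~\ref{lem:levels},
\[
u_i(X_j\setminus\{r\})=p(X_j\cap C)-p(r)<\lambda(C)\leq t_i\leq u_i(X_i).
\]

There are at most $n^2$ blocks, and each requires polynomially many arithmetic
operations. Every nonzero claim equals $\theta p$ on its support. When Step
2(d) creates a new nonzero factor $\theta$, this factor is that of $e_h^B$
multiplied by a ratio of two sums of prices. Hence every factor is a product
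of at most $n^2$ such ratios, and all the numbers have polynomial length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Round $t$ only removes goods of index greater than $t$. So $r_1,\dots,r_t$ are
all allocated after round $t$, and the output is an allocation. It is
non-wasteful, because goods are only given to agents who want them. In a round
only the bundle of $k$ changes, and its price remains at least $b$. So no
utility decreases. There are $m$ rounds, each with at most $m$ removals.

It remains to show that a round preserves EFX. Let $X_k$ and $X_k'$ be the
bundle of $k$ before and after the round. Since no utility decreases, we only
need to consider the envy of an agent $i\neq k$ towards $X_k'$.

If $i$ does not want $r_t$, then $X_k'\cap D_i\subseteq X_k\cap D_i$, and the
required inequalities follow from those for $X_k$.

If $i$ wants $r_t$, then $u_i(X_i)\geq b$ by the choice of $k$. Let $r_s$ be
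the good of largest index in $X_k'$. As $r_t\in X_k'$, we have $s\geq t$. If
$s=t$, then $X_k'\setminus\{r_s\}\subseteq X_k$ has price at most $b$. If
$s>t$, then $p(X_k'\setminus\{r_s\})<b$, because the removals have stopped.
Since $r_s$ is a cheapest good of $X_k'$, every $r\in X_k'$ satisfies
\[
u_i(X_k'\setminus\{r\})\leq p(X_k'\setminus\{r_s\})\leq b\leq u_i(X_i).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
For each agent $i$, take a partition of $D_i$ into $n_i$ parts that attains
$\tau_i=\mu_i^{n_i}$. Run Algorithm~\ref{alg:one} and then
Algorithm~\ref{alg:two}. The first assertion follows from
Theorems~\ref{thm:partial} and~\ref{thm:complete} and Remark~\ref{rem:eff}.

For the second we use a theorem of Woeginger \cite{Woeginger}. For each fixed
$\delta>0$ there is a polynomial-time algorithm which, given positive rational
numbers and an integer $d$, partitions the numbers into $d$ parts whose least
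sum is at least $1-\delta$ times the best possible. It supplies the input of
Algorithm~\ref{alg:one} with $\tau_i=(1-\delta)\mu_i^{n_i}$.
\end{proof}

\subsection{The counterexample}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Let $V$ be the affine space of functions $q:\Omega\to\mathbb{R}$ with
$q(P)=1$ for every plane $P$. It contains the positive constant function
$1/n^2$.

We first show that if $Z\subseteq\Omega$ satisfies $q(Z)=1$ for all $q\in V$,
then $Z$ is a plane. The indicator $\mathbf 1_Z$ is orthogonal to every
function whose sum on each plane is zero. It is therefore a linear combination
of the indicators of the planes:
\[
\mathbf 1_Z(z)=f_1(z_1)+f_2(z_2)+f_3(z_3).
\]
Suppose that two of these functions, say $f_1$ and $f_2$, are not constant.
Then
\[
\min f_1+\min f_2<\max f_1+\min f_2<\max f_1+\max f_2,
\]
and $\mathbf 1_Z$ would take at least three values. So at most one $f_a$ is
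not constant, and $Z$ is a union of planes of one direction. As $q(Z)=1$, it
is a single plane.

Consequently, for each $Z$ that is not a plane, the equation $q(Z)=1$ defines
a proper, possibly empty, affine subspace of $V$. There are finitely many such
sets $Z$. The positive functions outside these subspaces thus form a nonempty
open subset of $V$. Rational points are dense in $V$, so this subset contains
a rational function $q$. Fix it, and let
\[
\eta=\min\{|q(Z)-1|: Z\subseteq\Omega\text{ is not a plane}\}>0 .
\]

Let $\sigma$ be the common sum of the three vectors. Writing $[\,\cdot\,]$ for
the indicator of a condition, define
\begin{align*}
y(z)={}&x^1_{z_1}[z_2=z_3=1]+x^2_{z_2}[z_1=z_3=1]+x^3_{z_3}[z_1=z_2=1]\\
&-2\sigma\,[z=(1,1,1)].
\end{align*}
Then $y(P_s^a)=x_s^a$ for $s\neq1$, and
$y(P_1^a)=x_1^a+\sigma+\sigma-2\sigma=x_1^a$. Let $E=\sum_z|y(z)|$. Choose a
common multiple $W$ of the denominators of $q$, so large that $p=Wq+y$ is
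positive and $W>n(K+E)/\eta$. These prices are integers and satisfy part 1.

Let $Z_1,\dots,Z_n$ be a partition of $\Omega$ with $p(Z_i)\geq W-K$ for all
$i$. Then $q(Z_i)\geq1-(K+E)/W$ for all $i$. These $n$ numbers add up to
$q(\Omega)=n$, so also $q(Z_i)\leq1+(n-1)(K+E)/W$. Hence $|q(Z_i)-1|<\eta$,
and every $Z_i$ is a plane. Planes of different directions intersect, which
proves part 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Consider the scenario of Tables~\ref{tab:x} and~\ref{tab:agents}. It has
$n^3+3n+3$ goods with integer prices, and it follows the domino pattern.

\smallskip
\noindent\emph{Each maximin share is at least the target.}
An agent of type $1$ takes the planes of direction $1$ and adds one large good
to each of the first three. Every part then has price at least $W$.

An agent of type $2$ takes the planes of direction $2$ and adds one large good
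and $13$ small goods to each of the first three. This is possible because
$39\leq3n$. These three parts have price $W-9n-1+9n+26=W+25$, and the other
parts have at least this price.

An agent of type $3$ takes the planes of direction $3$ and adds three small
goods to each. Every part has price $W+5$.

\smallskip
\noindent\emph{No allocation meets all the targets.}
Suppose that $F$ does. Every target is at least $W$, and the goods outside the
cube have total price $27n+6n=K$. So $p(F_i\cap\Omega)\geq W-K$ for all $i$.
By Lemma~\ref{lem:cube}, the sets $F_i\cap\Omega$ are the planes of one
direction $a$. Recall that all the small goods together are worth only $6n$.

\smallskip
\emph{Case $a=1$.} Each holder of $P^1_1$, $P^1_2$ or $P^1_3$ needs at least
$9n$ from outside the cube, so she holds a large good that she wants. Hence
these three agents hold exactly one large good each, and no other agent holds
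one. Except for the holder of $P^1_n$, every agent therefore has utility
exactly $W$ before the small goods are counted. Such an agent needs at least
$13$ small goods if she is of type $2$, and at least $3$ if she is of type
$3$. Only one agent is exempt, so the number of small goods is at least
\[
2\cdot13+3(n-4)-13=3n+1,
\]
a contradiction.

\smallskip
\emph{Case $a=2$.} Each holder of $P^2_1$, $P^2_2$ or $P^2_3$ needs at least
$9n+1$ from outside the cube. As before, each of them holds exactly one large
good, and wants it. This good is worth only $9n$, so each of them also holds a
small good that she wants. All three are then of type $2$, but there are only
two agents of this type.

\smallskip
\emph{Case $a=3$.} Every agent obtains $W-1$ from the cube. The two agents of
type $1$ do not want small goods, so each of them holds a large good. At most
one large good remains, so some agent of type $2$ holds none. She needs $26$
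from the small goods, and each agent of type $3$ needs $6$ from them. The
number of small goods is thus at least $13+3(n-4)=3n+1$, a contradiction.

\smallskip
In every allocation, then, some agent receives less than her target, and hence
less than her maximin share.
\end{proof}

\subsection{The characterization}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
$(1)\Rightarrow(2)$. The rows of Table~\ref{tab:domino} are pairwise
different, and so are its columns. If a scenario that follows $\Pi$ contained
a domino, its three agents and its three goods would therefore have six
different types, and these types would form a domino in $\Pi$. So every
scenario that follows $\Pi$ is domino-free, and Theorem~\ref{thm:positive}
applies.

The implications $(2)\Rightarrow(3)\Rightarrow(4)$ are immediate.

$(4)\Rightarrow(1)$. If $\Pi$ contains a domino, then the scenario of
Theorem~\ref{thm:counter} with $n=13$ follows $\Pi$, and it has no MMS
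allocation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
Suppose that there is a domino, labelled as in Table~\ref{tab:domino}. Then
$D_j$ and $D_k$ are neither disjoint nor nested. The same is true of the set
of agents who want $r'$ and the set of agents who want $r''$. Finally, $r$ is
wanted by agents with three different approval sets. So each of the three
hypotheses excludes dominoes, and Theorem~\ref{thm:positive} applies.
\end{proof}

We end with a run of the two algorithms.

\begin{example}
Consider the scenario of Table~\ref{tab:run}. It is domino-free, although its
approval sets are not laminar. The maximin shares are $6$, $6$ and $7$. The
blocks are $D_1=D_2$, $D_3$ and $C=\{r_2,r_3,r_4,r_5\}$.

\begin{table}[H]
\centering
\caption{Utility functions.}\label{tab:run}
\begin{tabular}{ccccccc}
\hline
 & $r_1$ & $r_2$ & $r_3$ & $r_4$ & $r_5$ & $r_6$\\ \hline
$u_1$ & 0 & 6 & 4 & 3 & 3 & 2\\
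$u_2$ & 0 & 6 & 4 & 3 & 3 & 2\\
$u_3$ & 7 & 6 & 4 & 3 & 3 & 0\\ \hline
\end{tabular}
\end{table}

Agents $1$ and $2$ use the partition $\{r_2\},\{r_3,r_6\},\{r_4,r_5\}$. In the
proposal of agent $1$ the order of choice is $3,2,1$, and we may take
$Q_3^1=\{r_2\}$, $Q_2^1=\{r_3,r_6\}$ and $Q_1^1=\{r_4,r_5\}$. Agent $3$ uses
the partition $\{r_1\},\{r_2,r_4\},\{r_3,r_5\}$ and is left with
$Q_3^3=\{r_1\}$.

Breaking the tie in favor of agent $1$, the block $D_1$ has leader $1$ and
level $6$. The block $D_3$ has leader $3$ and level $7$. On $C$ the inherited
claims have sizes $6$, $4$ and $0$. So agent $1$ leads $C$, its level is $6$,
and agent $3$ claims $r_2$ there. The largest claim of agent $3$ is still the
one on $D_3$, and Algorithm~\ref{alg:one} returns
\[
X_1=\{r_4,r_5\},\qquad X_2=\{r_3,r_6\},\qquad X_3=\{r_1\}.
\]
In Algorithm~\ref{alg:two}, agent $1$ receives $r_2$, gives back $r_5$ and
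$r_4$, and then receives $r_4$ again. Agent $2$ receives $r_5$, gives back
$r_6$, and then receives it again. The final bundles are $\{r_2,r_4\}$,
$\{r_3,r_5,r_6\}$ and $\{r_1\}$, with utilities $9$, $9$ and $7$.
\end{example}

\end{document}
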